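# Conditional VaR and expected shortfall without stationarity: the price of regime changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bounded losses whose law changes at unknown dates while the risk measure of interest is more stable, and we ask what earlier regimes are worth. For $n$ independent losses spread over $L$ regimes with a common expected shortfall, the minimax error is of exact order $\{L/(n\log^3(eL))\}^{1/2}+L/n$. The last term becomes $(L/n)^2$ if the dates are known. With unknown dates and Lipschitz densities bounded away from zero, the exact order is $n^{-1/2}+L/n$, whereas a common Value-at-Risk is estimated at rate $n^{-1/2}$ for every $L$.

We also treat a functional covariate that summarizes the past, under Hölder conditions and without mixing. Our minimax forecasting rates are exact in order for spaces with polynomial metric entropy, and exact up to logarithms in finite dimension. In this setting, a weakly continuous risk measure can be forecast consistently, whatever happens to the rest of the law, if and only if its level sets are convex.

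**Key words:** conditional expected shortfall; conditional value-at-risk; convex level sets; functional covariate; minimax rate; structural breaks.

## 1 Introduction

Market risk is usually reported through the Value-at-Risk (VaR) and the expected shortfall (ES). Fix $p\in(0,1/2]$. For a loss with law $P$ on $[0,1]$ and survival function $S$, the VaR is $\nu(P)=\inf\{v\in[0,1]:S(v)\le p\}$. The ES $\mu(P)$ is given by
$$p\,\mu(P)=\min_{v\in[0,1]}\int\ell(v,y)\,P(dy)=\int_0^1\min\{S(y),p\}\,dy,\qquad \ell(v,y)=pv+(y-v)_+ \tag{1}$$
(Rockafellar and Uryasev, 2002). For a continuous law it is the mean loss beyond the VaR.

Ferraty and Quintela-del-Río (2016) estimate the conditional versions (CVaR and CES) given a curve, from identically distributed mixing pairs; see Chaouch and Bouchentouf (2026) for recent work under ergodicity. In their Section 4 they ask what survives without stationarity. They regard consistency of their estimators as out of reach when each pair has its own law, and for piecewise stationary data they propose to keep only the relevant piece.

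A break in the law, however, need not be a break in the risk measure. A portfolio rebalanced to meet a fixed ES limit changes its law and keeps its ES. One would hope to pool all the regimes, as one does for a common mean. We show that this hope is justified for the VaR and largely false for the ES. For $n$ independent losses forming $L$ regimes of mean length $m=n/L$, our main theorem gives the following exact orders.

| Laws on $[0,1]$ | Break dates | Minimax error for a common ES |
|---|---|---|
| arbitrary | unknown | $\{m\log^3(eL)\}^{-1/2}+m^{-1}$ |
| arbitrary | known | $\{m\log^3(eL)\}^{-1/2}+m^{-2}$ |
| Lipschitz densities, bounded below | unknown | $n^{-1/2}+m^{-1}$ |

Without regularity, $L$ regimes are therefore worth at most about $\log^3L$ times one regime. With smooth densities, root-$n$ estimation is possible if and only if $L=O(\sqrt n)$. We also obtain forecasting rates with a functional covariate, and we characterize the weakly continuous risk measures that need no stationarity.

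Our problem is an incidental parameter problem in the sense of Neyman and Scott (1948). The non-convexity of the level sets of the ES is well known (Weber, 2006; Gneiting, 2011). So is the role of convex level sets in backtesting and calibration (Davis, 2016; Acerbi and Székely, 2017; Noarov and Roth, 2023), and that of separated convex sets of laws in online classification (Wu et al., 2024). Two-step ES estimators are known to depend on the VaR error only at second order (Acerbi and Székely, 2017; He et al., 2023). Recent work on nonstationary forecasting studies the choice of windows or weights (Li et al., 2026; Brock and Nagler, 2026). To our knowledge, none of these works determines the unavoidable cost of breaks that leave the ES unchanged.

Our lower bounds use moment matching, as in Lepski et al. (1999) and Cai and Low (2011). The closest precedent for the power $3/2$ of the logarithm is the Gaussian one-sided contamination model of Carpentier et al. (2021). We borrow from it the idea of a polynomial that is bounded on one side of a threshold and grows on the other. Here the noise law is unknown, each regime has its own unknown VaR, and the estimator must withstand windows containing arbitrarily many breaks.

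Section 2 defines the estimators and Section 3 states the results. Section 4 discusses examples and limitations, and Section 5 concludes. The proofs are in the Appendix.

## 2 Estimation of CVaR and CES under regime changes

Let $(\mathcal F,d)$ be a totally bounded semi-metric space, and let $N(h)$ be the largest number of points at mutual distances at least $h$. We observe pairs $(\mathcal X_i,Y_i)\in\mathcal F\times[0,1]$, $i\le n$. A forecast for day $i$ is measurable with respect to the $\sigma$-algebra $\mathcal I_i$ generated by the earlier pairs and by $\mathcal X_i$. A sequence has *at most $M$ regimes* if it changes at most $M-1$ times.

Fix $s\in(0,1]$. For $x\ge1$, with $\inf\emptyset=1$ and $\sup\emptyset=0$, set
$$\rho(x)=\inf\{\varepsilon\in(0,1]:N(\varepsilon^{1/s})\le x\varepsilon^2\},\qquad \rho_0(x)=\sup\{\varepsilon\in(0,1]:N(\varepsilon^{1/s})\ge x\},$$
and $\tilde\rho(x)=\rho(x/\log(ex))$.

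*A tracking rule.* This rule applies defensive forecasting (Vovk et al., 2005) to switching experts (Herbster and Warmuth, 1998). Given $M\le n$, let $\varepsilon=2\tilde\rho(n/M)$. We may assume $\varepsilon\le1/2$, since otherwise the upper bounds below are trivial. Cut $\mathcal F$ into $N(\varepsilon^{1/s})$ cells of diameter at most $2\varepsilon^{1/s}$. Let $\mathcal G$ be the set of sequences $g=(g_1,\dots,g_n)$, with at most $M$ regimes, of functions that are constant on cells and take values in $\varepsilon\mathbb Z\cap[0,1]$.

Start from $\omega_1\equiv1$. The forecast $\hat u_i$ is the smallest root in $[0,1]$ of the first equation below, and the second updates the weights:
$$\sum_{g\in\mathcal G}\omega_i(g)\,\varphi(g_i(\mathcal X_i)-\hat u_i)=0,\qquad \omega_{i+1}(g)=\omega_i(g)\{1+\varphi(g_i(\mathcal X_i)-\hat u_i)\,\xi_i\}. \tag{2}$$
We use two versions.

- The *quantile rule* has $\varphi(u)=u/(4\Gamma)$ and $\xi_i=1_{\{Y_i>\hat u_i\}}-p$, where $\Gamma\ge2$ is the constant of (H3) below.
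- The *mean rule* for responses $W_i\in[0,1]$ has $\varphi(u)=\max\{-\varepsilon,\min(u,\varepsilon)\}$ and $\xi_i=W_i-\hat u_i$.

The next two estimators use no covariate.

*A polynomial estimator.* Take integers $k\ge2$ and $w\ge16k$. Set $\lambda=\sqrt{k/w}$ and $\tau=1/(\lambda kw)=(k^3w)^{-1/2}$. With $[z^k]$ denoting the coefficient of $z^k$, define
$$Q(x_1,\dots,x_w)=\binom{k+3}{3}^{-1}[z^k]\;\frac1{(1-z)^4}\prod_{i=1}^w\Big(1-\frac{\lambda x_i}{1-z}\Big). \tag{3}$$
This polynomial is affine in each variable.

Functions on $(0,1)$ are extended by $f(0)=f(1)=0$. For four such functions put
$$\Phi(f_1,f_2,f_3,f_4)=\sum_{[a,b]}\ \prod_{j=1}^2\{f_j(c)-f_j(a)\}\prod_{j=3}^4\{f_j(c)-f_j(b)\}, \tag{4}$$
where $[a,b]$ runs over the dyadic subintervals of $[0,1]$ and $c=(a+b)/2$. This multilinear form will detect a high peak whatever its position and width.

Split the sample into $J=\lfloor n/(4w)\rfloor$ consecutive *groups*, each made of four *windows* of $w$ days. For a window $W$ and $\theta\in[0,1]$, let
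$$\hat q_W(v)=Q\big((\ell(v,Y_i)-\theta)_{i\in W}\big),\qquad 0<v<1.$$
For a group, let $\hat\Phi(\theta)$ be the value of $\Phi$ at its four functions. Average $\hat\Phi(\theta)$ over the groups, omitting those that contain a break if the dates are known. Let $\hat\theta$ be the first point of $\tau\mathbb Z\cap[0,1]$ at which this average exceeds a constant $\Lambda$, with $\hat\theta=1$ if there is none. The estimator of the ES is $\hat\theta/p$.

*A multiscale estimator.* For $w$ a power of two and $0\le j\le w$, let
$$b_w(j)=\min(j/w,p)+c_w1_{\{|j-wp|\le\sqrt w\}},$$
where $c_w$ is chosen so that the average of $b_w$ over $\{0,\dots,w\}$ is $p-p^2/2$. Let $H_j$ be the number of marked items among $w$ drawn without replacement from $2w$ items of which $j$ are marked. Put $\Delta_w(j)=b_{2w}(j)-\mathbb E\,b_w(H_j)$. For a window $W$ of $2w$ days, define
$$Z_W(y)=\#\{i\in W:Y_i>y\},\qquad D_W=\int_0^1\Delta_w(Z_W(y))\,dy.$$
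Let $\bar w$ be the largest power of two not exceeding $n/L$, and keep the first $n'=\bar w\lfloor n/\bar w\rfloor$ days. Let $\bar D_w$ be the average of $D_W$ over their partition into consecutive windows of $2w$ days. The estimator is $\check\theta/p$, where
$$\check\theta=\frac1{n'}\sum_{i\le n'}\int_0^1b_1(1_{\{Y_i>y\}})\,dy+\sum_{w=1,2,4,\dots,\bar w/2}\bar D_w. \tag{5}$$

## 3 Minimax properties

Throughout, the law of $Y_i$ given $\mathcal I_i$ is $P_i(\cdot|\mathcal X_i)$, where the $P_i$ are unknown deterministic kernels with survival functions $S_i(\cdot|\chi)$. Thus the current curve summarizes the past. The curves themselves may depend on the past in any way.

Let $T$ be a risk measure, let $r_i(\chi)=T(P_i(\cdot|\chi))$, and let $1\le K\le L\le n$. The following conditions are required only on some subset of $\mathcal F$ that carries all the $\mathcal X_i$.

*Assumption on the risk measure.*

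**(H1)** $(r_i)$ has at most $K$ regimes, and $|r_i(\chi)-r_i(\chi')|\le d(\chi,\chi')^s$.

*Assumption on the conditional laws.*

**(H2)** $(P_i)$ has at most $L$ regimes, and $\sup_y|S_i(y|\chi)-S_i(y|\chi')|\le d(\chi,\chi')^s$.

*Assumptions on the densities,* for a fixed $\Gamma\ge2$.

**(H3)** Each $P_i(\cdot|\chi)$ has a density on $[0,1]$ with values in $[1/\Gamma,\Gamma]$.

**(H4)** These densities are $\Gamma$-Lipschitz in $y$.

The minimax forecasting risk is
$$R_n(T)=\inf\sup\frac1n\sum_{i=1}^n\mathbb E\,|\hat r_i-r_i(\mathcal X_i)|.$$
The infimum is over all forecasts, and the supremum is over all models satisfying the stated assumptions.

**Theorem 3.1** *Let $T$ be real-valued and weakly continuous on the laws on $[0,1]$.*

*(i) If all level sets of $T$ are convex, then under (H1) alone $R_n(T)\to0$ whenever $K=o(n)$.*

*(ii) Otherwise there is $c_T>0$ such that, under (H1) and (H2), $R_n(T)\ge c_TL/n$ for all $K\le L\le n$. In particular, consistency under (H1) alone fails even for $K=1$.*

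From now on $c$ and $C$ denote positive constants depending only on $p$ and $\Gamma$. Put
$$\rho_*=\rho_0(n/L)+\rho(n/L)/\log^2(eL).$$

**Theorem 3.2** *For all $K\le L\le n$:*

*(i) under (H1) for $T=\nu$ and (H3), with or without (H2),*
$$c\,\rho(n/K)\le R_n(\nu)\le C\,\tilde\rho(n/K);$$

*(ii) under (H1) for $T=\mu$ and (H2),*
$$c\,\rho_*\le R_n(\mu)\le C\,\tilde\rho(n/L);$$

*(iii) under (H1) for $T=\mu$, (H2) and (H3),*
$$c\,\{\rho(n/K)+\rho_*^2\}\le R_n(\mu)\le C\,\{\tilde\rho(n/K)+\tilde\rho(n/L)^2\}.$$

Our main result has no logarithmic gap. It concerns the case of no covariate and $K=1$. Thus $Y_1,\dots,Y_n$ are independent, and their laws have at most $L$ regimes and share the same ES $\mu$. Let $e_n(L)$ be the infimum of the $x$ for which some estimator satisfies $\mathbb P(|\hat\mu-\mu|>x)\le1/4$ in every such model.

**Theorem 3.3** *Uniformly in $1\le L\le n$, with constants depending only on $p$ and $\Gamma$:*

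*(i) if the break dates are unknown,*
$$e_n(L)\asymp\sqrt{\frac{L}{n\log^3(eL)}}+\frac Ln;$$

*(ii) if the break dates are given to the estimator,*
$$e_n(L)\asymp\sqrt{\frac{L}{n\log^3(eL)}}+\Big(\frac Ln\Big)^2;$$

*(iii) if the dates are unknown and (H3) and (H4) hold,*
$$e_n(L)\asymp\frac1{\sqrt n}+\frac Ln.$$

*The polynomial estimator attains (i) and (ii), and the multiscale estimator attains (iii).*

## 4 Examples and more complex situations

*Spaces of curves.* Suppose that $\log N(h)\asymp h^{-\gamma}$ as $h\to0$, as for a Hölder ball of curves with the uniform or $L_2$ distance. Then $\rho(x)$, $\tilde\rho(x)$ and $\rho_0(x)$ are all of order $(\log ex)^{-s/\gamma}$, and the three bounds of Theorem 3.2 are exact in order. In particular, under (H1)–(H3),
$$R_n(\nu)\asymp\Big(\log\frac{en}K\Big)^{-s/\gamma},\qquad R_n(\mu)\asymp\Big(\log\frac{en}K\Big)^{-s/\gamma}+\Big(\log\frac{en}L\Big)^{-2s/\gamma}.$$

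*Finite-dimensional covariates.* Take $\mathcal F=[0,1]^D$ and $a=s/(2s+D)$. Up to powers of $\log(en)$, the three rates are $(K/n)^a$, $(L/n)^a$ and $(K/n)^a+(L/n)^{2a}$. Under (H3), breaks that preserve the CES thus start to matter near $L=\sqrt{nK}$, in every dimension.

*Breaks at a constant frequency.* Let $n\to\infty$ with $m=n/L$ fixed and no covariate. Under (H3), Hoeffding's inequality shows that the pooled sample quantile estimates a common VaR at rate $n^{-1/2}$. For a common ES, Theorem 3.3 leaves an error of order $1/m$, even with smooth densities. If the dates are known, the remaining error over arbitrary laws is of order $1/m^2$. Both are far smaller than the error $m^{-1/2}$ obtained from a single regime.

*What is not covered.* The losses are bounded, and the procedures use the values of $K$, $L$, $s$ and $\Gamma$. They are designed to attain the rates, and we make no claim about their numerical performance. Theorem 3.3 requires independence. The exact logarithmic factors for finite-dimensional covariates remain open.

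## 5 Conclusions

Under our assumptions, forecasting the CVaR requires only that the CVaR function itself be stable. The CES also pays for changes in the rest of the law. Without density assumptions, discarding earlier regimes, as Ferraty and Quintela-del-Río (2016) proposed, is optimal for the CES up to logarithmic factors, even if the CES never changes. With densities bounded above and below, the cost of those changes is squared, but no method removes it.

## A Details of proofs

All the lower bounds use Le Cam's two-point argument in the following form. Suppose that two priors on models give the target two fixed values at distance $\Delta$, and that the resulting laws of the sample are within $1/8$ in total variation. Then any estimator errs by at least $\Delta/2$ with probability at least $7/16$, on average over the two priors.

### Proof of Theorem 3.1

(i) On a segment of laws, $T$ is continuous and its level sets are intervals, so it is monotone. Hence the sets $\{T\le a\}$ and $\{T\ge a\}$ are convex and weakly compact.

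Fix $\varepsilon>0$ and let $a_j=\min T+j\varepsilon$. For each $j\ge0$ with $a_{j+1}\le\max T$, strict separation gives a continuous function $\psi_j$ such that $\int\psi_j\,dP\le-1$ on $\{T\le a_j\}$ and $\int\psi_j\,dP\ge1$ on $\{T\ge a_{j+1}\}$.

Cut $\mathcal F$ into finitely many cells, say $N$, of diameter at most $\varepsilon^{1/s}$. On day $i$, sum $\psi_j(Y)$ over the last $M$ earlier visits to the cell of $\mathcal X_i$. Forecast $a_0$ plus $\varepsilon$ times the number of $j$ for which this sum is positive.

Except on at most $KNM$ days, these $M$ visits exist and belong to the current regime of $(r_i)$. Their risk values are then within $\varepsilon$ of $r_i(\mathcal X_i)$. The error is therefore at most $2\varepsilon$, unless one of the conditionally centered sums reaches $M$ in absolute value.

For a given cell and $M$ given consecutive visit numbers, such a centered sum is a martingale with second moment at most $C_\varepsilon M$. By Chebyshev's inequality, the expected number of exceptional days is at most $C'_\varepsilon n/M$. Since $T$ is bounded, it remains to let $n\to\infty$, then $M\to\infty$, then $\varepsilon\to0$.

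(ii) There is a segment $P^t=(1-t)P^0+tP^1$ on which $f(t)=T(P^t)$ is nonconstant and $f(0)=f(1)$. After changing the sign of $T$ and shortening the segment if necessary, we may assume that $f\ge f(0)$ on $[0,1]$, with a maximum $f(t_*)>f(0)$.

Let $a=\{f(t_*)-f(0)\}/2$, and let $t_0$ minimize $f(t)-at$ on $[0,t_*]$. Then $f(1)\le f(t_0)<f(t_*)$, so $t_0<t_*$ and $f(t_1)=f(t_0)$ for some $t_1>t_*$. For $0\le\eta\le t_*-t_0$,
$$f(t_0+\eta(t_1-t_0))-f(t_0)\ge a\eta(t_1-t_0). \tag{6}$$

Take a constant covariate and $\eta=\min(1/16,\,t_*-t_0)L/n$. Independently for each day, choose the law $P^{t_1}$ with probability $\eta$ and $P^{t_0}$ otherwise. The risk value is always $f(t_0)$, yet the sample is i.i.d. with law $P^{t_0+\eta(t_1-t_0)}$.

By Markov's inequality, there are more than $L$ regimes with probability at most $2\eta n/L\le1/8$. Condition the prior on the complementary event and compare it with the i.i.d. model. The two-point argument and (6) give the result. ∎

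### Proof of Theorem 3.2

We need two lemmas. The first analyzes the tracking rule. The second builds laws with different expected shortfalls that repeated sampling cannot tell apart.

**Lemma 1** *Let $u_i:\mathcal F\to[0,1]$ have at most $M$ regimes and satisfy $|u_i(\chi)-u_i(\chi')|\le\Gamma d(\chi,\chi')^s$ on the set carrying the covariates. Let $\varepsilon=2\tilde\rho(n/M)\le1/2$.*

*(i) The mean rule satisfies*
$$\sum_i\mathbb E|\hat u_i-u_i(\mathcal X_i)|\le Cn\varepsilon+\sum_i\mathbb E\big|\mathbb E(W_i|\mathcal I_i)-u_i(\mathcal X_i)\big|.$$

*(ii) If $u_i$ is the CVaR and (H3) holds, the quantile rule satisfies $\sum_i\mathbb E\{\hat u_i-u_i(\mathcal X_i)\}^2\le Cn\varepsilon^2$.*

**Lemma 2** *There is $a_0=a_0(p)\in(0,p/4]$ with the following property. Let $k,m\ge1$ be integers, $0<A\le a_0\min(1,\sqrt{k/m})$ and $A\le B\le p/4$. There exist two finitely supported priors $\pi_+$ and $\pi_-$ on laws such that:*

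*(i) the ES is constant on each support, and the two values differ by $AB/(p\pi^2k^2)$;*

*(ii) all the survival functions are uniformly within $CA$ of one another, and (H3) holds if $B=A$;*

*(iii) the mixtures $\int P^{\otimes m}\pi_\pm(dP)$ are within $2^{-k}$ in total variation, and are equal if $k>m$.*

*Proof of Lemma 1.* Let $x=n/M$ and $N=N(\varepsilon^{1/s})$. Then $N\le x\varepsilon^2/\log(ex)$, and in particular $\varepsilon\ge x^{-1/2}$. Hence
$$\log|\mathcal G|\le M\log(ex)+MN\log(2/\varepsilon)\le2n\varepsilon^2.$$
Some $g\in\mathcal G$ is uniformly within $C\varepsilon$ of $(u_i)$ on the set carrying the covariates.

By (2), the weights are positive and their sum stays equal to $|\mathcal G|$. Write $\varphi_i=\varphi(g_i(\mathcal X_i)-\hat u_i)$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$\sum_i(\varphi_i\xi_i-\varphi_i^2)\le2n\varepsilon^2. \tag{7}$$

For the mean rule, $|\varphi|\le\varepsilon$ and $t\varphi(t)\ge\varepsilon|t|-\varepsilon^2$. Therefore
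$$\mathbb E(\varphi_i\xi_i-\varphi_i^2\mid\mathcal I_i)\ge\varepsilon|g_i(\mathcal X_i)-\hat u_i|-2\varepsilon^2-\varepsilon|\mathbb E(W_i|\mathcal I_i)-g_i(\mathcal X_i)|.$$

For the quantile rule, let $t_i=u_i(\mathcal X_i)-\hat u_i$. Then $\mathbb E(\xi_i|\mathcal I_i)=\bar f_it_i$ with $\bar f_i\in[1/\Gamma,\Gamma]$, and $\varphi_i=\{t_i+O(\varepsilon)\}/(4\Gamma)$. The same conditional expectation is thus at least $ct_i^2-C\varepsilon^2$.

Taking expectations in (7) proves both claims. ∎

*Proof of Lemma 2.* The map $\psi(u)=u+\sin(\pi ku)/(2\pi k)$ is a bijection of $[-1,1]$ with $1/2\le\psi'\le3/2$. On $I=[1-p-B,\,1-p+B]$ set
$$S_0(1-p+Bt)=p-A\psi^{-1}(t),\qquad|t|\le1.$$
Extend $S_0$ linearly on both sides so that $S_0(0)=1$ and $S_0(1)=0$. The corresponding density is at least $1$ outside $I$. If $B=A$, it equals $1$ outside $I$ and lies in $[2/3,2]$ on $I$.

Let $I^+=[1-p+B,1]$. Let $D_1$ equal $1$ on $I$ and decrease linearly to $0$ at $0$ and at $1$. Let $D_2$ be the symmetric tent function on $I^+$ with integral $1$. For $|u|\le1$ put
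$$S_u=S_0+AuD_1-A\Big\{B\Big(u-\frac{u^2}2\Big)+u\int_{I^+}D_1\Big\}D_2.$$
For small $a_0$ this is the survival function of a law $P_u$, and (ii) holds. Moreover
$$dP_u/dP_0=1+A(ug_1+u^2g_2),\qquad|g_1|,|g_2|\le C.$$

The function $S_u$ crosses $p$ at $t=\psi(u)$, so
$$\frac d{du}\int_I\min(S_u,p)=AB\{1-\psi(u)\}.$$
To the left of $I$ we have $\min(S_u,p)=p$, and on $I^+$ we have $\min(S_u,p)=S_u$. The term in $D_2$ cancels the polynomial part in $u$, and (1) gives
$$p\,\mu(P_u)=\text{constant}+\frac{AB\cos(\pi ku)}{2\pi^2k^2}.$$
Let $\pi_+$ (respectively $\pi_-$) be the law of $P_u$ with $u=j/k-1$, where $j$ is binomial $(2k,1/2)$ conditioned to be even (respectively odd). This proves (i).

As a signed measure in $u$, $\sigma=\pi_+-\pi_-$ has total variation $2$ and annihilates the polynomials of degree less than $2k$. Let $G(u,u')$ be the inner product in $L^2(P_0)$ of $ug_1+u^2g_2$ and $u'g_1+u'^2g_2$. The power $G^r$ has degree at most $2r$ in $u$. By the Cauchy–Schwarz inequality, the squared distance in (iii) is at most
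$$\frac14\iint(1+A^2G)^m\,d\sigma\,d\sigma\le\sum_{r=k}^m\binom mr(CA^2)^r\le\sum_{r=k}^m\Big(\frac{eCmA^2}k\Big)^r.$$
For small $a_0$ the ratio is at most $1/8$, so the sum is at most $4^{-k}$. It is empty if $k>m$. ∎

*Upper bounds of Theorem 3.2.* Part (i) follows from Lemma 1(ii) with $M=K$.

For (ii), apply the mean rule with $M=L$ to $W_i=1_{\{Y_i>y\}}$, for each $y$. The resulting forecast $\hat S_i(y)$ is a step function of $y$. Take $\hat\mu_i=p^{-1}\int_0^1\min\{\hat S_i(y),p\}\,dy$ and integrate the bound of Lemma 1(i) over $y$.

For (iii), (H2) and (H3) imply that the CVaR has at most $L$ regimes and Hölder constant $\Gamma$. Let $\hat\nu_i$ be the quantile rule with $M=L$, and set $W_i=\ell(\hat\nu_i,Y_i)\in[0,1]$. By (1) and (H3),
$$0\le\mathbb E(W_i|\mathcal I_i)-p\,r_i(\mathcal X_i)\le\tfrac\Gamma2\{\hat\nu_i-\nu(P_i(\cdot|\mathcal X_i))\}^2.$$
Apply the mean rule with $M=K$ to these $W_i$, divide by $p$, and use both parts of Lemma 1.

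*Lower bounds of Theorem 3.2.* For $M\in\{K,L\}$ and $x=n/M$, divide time into at most $M$ blocks of length at most $\lceil x\rceil$. Let the covariate cycle deterministically through $N(\varepsilon^{1/s})$ points at mutual distances at least $\varepsilon^{1/s}$. If $\varepsilon=\rho(x)/2$, each point is visited at most $\lceil\varepsilon^{-2}\rceil$ times per block. If $\varepsilon=\rho_0(x)/2>0$, it is visited at most once per block. Below, $a$ is a small constant, and the Hölder conditions hold as soon as $Ca\le1$.

First take $M=K$ and $\varepsilon=\rho(x)/2$. For each block and each point, toss a fair coin to choose between the densities $1$ and $1+a\varepsilon(2y-1)$. Their VaRs and their ESs differ by amounts of order $a\varepsilon$. By Pinsker's inequality, changing one coin moves the law of the sample by at most $1/8$. The two-point argument applies to each day and gives the bound $c\rho(n/K)$ in (i) and (iii).

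Now take $M=L$. Give each point a fair random sign, fixed for all time. For each block and each point, draw the law independently from the prior $\pi_\pm$ of Lemma 2 with that sign. Use $A=a\varepsilon$, with $B=p/4$ for (ii) and $B=A$ for (iii). The CES does not change over time. We make two choices.

- With $\varepsilon=\rho(x)/2$ and $k=\lceil\log_2(8L)\rceil$, changing one sign moves the law of the sample by at most $L2^{-k}\le1/8$.
- With $\varepsilon=\rho_0(x)/2$ and $k=2$, it does not move that law at all.

In both cases the risk is at least $cAB/k^2$. This gives $c\rho_*$ in (ii) and $c\rho_*^2$ in (iii). ∎

### Proof of Theorem 3.3

The upper bounds rest on three lemmas. The first controls the polynomial (3), the second the contribution of one group, and the third the terms of (5). We write $\theta_0=p\mu$.

**Lemma 3** *Let $y\in[0,1]^w$, $|y|=\sum_iy_i$, $\kappa\ge0$ and $x_i=y_i-\kappa\tau$. If $k^3\le w$, or if all the $y_i$ are equal, then*
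$$|Q(x)|\le Ce^{2\kappa},\qquad|\partial_iQ(x)|\le Ce^{2\kappa}\lambda k\min\{1,(\lambda k|y|)^{-3/2}\}.$$

**Lemma 4** *There is an absolute constant $C_1\ge1$ such that, for every group and every $\theta=\theta_0+\kappa\tau\in[0,1]$:*

*(i) $|\mathbb E\hat\Phi(\theta)|\le C_1e^{8\kappa_+}$, if $k^3\le w$ or if the group lies in one regime;*

*(ii) $\mathbb E\hat\Phi(\theta)\ge(\kappa/40-C_1)^4$, if the group lies in one regime and $\kappa\ge40C_1$;*

*(iii) $\mathbb E\hat\Phi(\theta)^2\le\exp(C_1k+8\kappa_+-4\kappa_-/k)$.*

**Lemma 5** *For any $2w$ independent losses satisfying (H3) and (H4), identically distributed or not,*
$$|\mathbb ED_W|\le Cw^{-3/2},\qquad\mathbb ED_W^2\le Cw^{-3/2}.$$

*Proof of Lemma 3.* Let $\delta=\max(1/k,\lambda\max_iy_i)\le1/2$. On the circle $|z|=1-\delta$, write $u=1-z$ and $\alpha=\operatorname{Re}(1/u)$. Then $\operatorname{Re}u\ge\delta$ and
$$\frac12+\frac\delta{2|u|^2}\le\alpha=\frac12+\frac{1-|z|^2}{2|u|^2}\le\frac1\delta.$$
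Since $\lambda y_i\le\operatorname{Re}u$, we have $|1-\lambda y_i/u|^2\le1-\lambda y_i\alpha$. Also $\lambda y_i\alpha\le1$ and $\lambda\kappa\tau/|u|\le\kappa/w$. It follows that
$$|1-\lambda x_i/u|\le e^{-\lambda y_i\alpha/2}+\kappa/w\le e^{-\lambda y_i\alpha/2+2\kappa/w}.$$
The product of these factors, with at most one omitted, is therefore bounded by
$$2\exp\Big(2\kappa-\frac{\lambda|y|}4-\frac{\lambda|y|\delta}{4|u|^2}\Big).$$

Next, $(1-\delta)^{-k}\le e^{2k\delta}\le e^{2+\lambda|y|/4}$. Indeed, if $k^3\le w$ then $\delta=1/k$, and if the $y_i$ are equal then $2k\lambda\max_iy_i=2k\lambda|y|/w\le\lambda|y|/8$.

The mean of $|u|^{-2}$ over the circle is $(1-|z|^2)^{-1}\le k$. Moreover $|u|^{-1}\le k$ and
$$|u|^{-3}\exp\Big(-\frac{\lambda|y|\delta}{4|u|^2}\Big)\le C\min\{\delta^{-3},(\lambda|y|\delta)^{-3/2}\}\le Ck^3\min\{1,(\lambda k|y|)^{-3/2}\}.$$
Apply Cauchy's formula to (3). For $Q$ the product is multiplied by $u^{-4}$. For $\partial_iQ$ one factor is omitted and the multiplier is $-\lambda u^{-5}$. As $\binom{k+3}3\ge k^3/6$, both bounds follow. ∎

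*Proof of Lemma 4.* Let $\|f\|$ be the total variation of $f$ on $[0,1]$, after extension by zero. We first show that the series (4) converges absolutely and that
$$|\Phi(f_1,f_2,f_3,f_4)|\le\|f_1\|\,\|f_2\|\,\|f_3\|\,\|f_4\|. \tag{8}$$
Truncate the series at a finite depth. Bound the increments of $f_2$ and $f_4$ by their total variations. Expand those of $f_1$ and $f_3$ into increments over the finest cells. Two distinct finest cells lie in opposite halves of exactly one dyadic interval, so each product of increments occurs at most once. This proves (8).

By independence and multi-affinity, $\mathbb E\hat\Phi(\theta)=\Phi(q_1,q_2,q_3,q_4)$, where for each window
$$q(v)=Q\big((\mathbb E\ell(v,Y_i)-\theta)_{i\in W}\big).$$

(i) The functions $y_i(v)=\mathbb E\ell(v,Y_i)-\min(\theta,\theta_0)$ are convex and Lipschitz, with values in $[0,1]$. The variation of a nonnegative convex function over an interval is at most the sum of its values at the endpoints. Hence the measure $\lambda k\sum_i|y_i'(v)|\,dv$ gives mass at most $2t$ to the interval $\{v:\lambda k|y(v)|\le t\}$. By Lemma 3, applied with $\kappa_+$,
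$$\int_0^1|q'(v)|\,dv\le Ce^{2\kappa_+}\int_1^\infty2t\cdot\tfrac32t^{-5/2}\,dt.$$
The integral is finite. Together with the bound on $|Q|$, this gives $\|q\|\le Ce^{2\kappa_+}$. Now use (8).

(ii) The four functions coincide, so every term of (4) is nonnegative and it suffices to find one large term. On $(0,1)$ we have $q=G\circ\xi$, where
$$G(t)=Q(-t\tau,\dots,-t\tau),\qquad\xi(v)=\{\theta-\mathbb E\ell(v,Y_i)\}/\tau.$$
The function $\xi$ is concave with supremum $\kappa$. By (3), $G$ has nonnegative coefficients and $G'(0)=\lambda w\tau(k+4)/4\ge1/4$. Thus $G'\ge1/4$ on $[0,\infty)$. By Lemma 3, $|q|\le C_1$ wherever $\xi\le0$.

For $0\le t\le\kappa/2$, let $I_t=\{v\in(0,1):\xi(v)\ge t\}$, and let $c_t$ be the dyadic rational of smallest denominator in this interval. It is the midpoint of a dyadic interval whose endpoints lie outside $I_t$.

Concavity gives $|I_{\kappa/2}|\ge|I_0|/2$. Choose $j$ with $2^{-j}<|I_{\kappa/2}|\le2^{1-j}$. Every $c_t$ is then a multiple of $2^{-j}$ lying in $I_0$, and there are at most five such points.

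Among the six levels $0,\kappa/10,\dots,\kappa/2$, two levels $t<t'$ therefore share the same point $c$. At this point,
$$q(c)\ge G(t')\ge G(t)+\kappa/40.$$
At both endpoints of its dyadic interval, $q\le G(t)+C_1$. The corresponding term of (4) is at least $(\kappa/40-C_1)^4$.

(iii) We now use the circle $|z|=1/2$. There $\zeta=\lambda/(1-z)$ satisfies $\lambda/2\le\operatorname{Re}\zeta\le|\zeta|\le2\lambda\le1/2$. For a window, put
$$x_i(v)=\ell(v,Y_i)-\theta,\qquad X=\sum_ix_i,\qquad F=\prod_i(1-\zeta x_i).$$
Since $|x_i|\le1$, $|x_i'|\le1$ and $\lambda^2w=k$,
$$|F|\le e^{2k-X\operatorname{Re}\zeta},\qquad|F'|\le|F|\,(|\zeta||X'|+8k).$$
As $X$ is convex, integration gives $\|F\|\le e^{Ck}\exp(-\operatorname{Re}\zeta\,\min X)$.

By (1), $\min X\ge-w\kappa\tau-U$, where
$$U=\int_0^1\Big|\sum_{i\in W}\{1_{\{Y_i>y\}}-\mathbb P(Y_i>y)\}\Big|\,dy.$$
Cauchy's formula and $\lambda w\tau=1/k$ now yield
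$$\|\hat q_W\|\le\exp\{Ck+\kappa_+-\kappa_-/(2k)+2\lambda U\}.$$
Jensen's inequality in $y$ and Hoeffding's lemma give $\mathbb Ee^{4\lambda U}\le2e^{2k}$. We conclude by (8) and the independence of the four windows. ∎

*Proof of Lemma 5.* Comparison with $\int_0^1\min(t,p)\,dt=p-p^2/2$ shows that $|c_w|\le Cw^{-1/2}$. We claim that
$$|\Delta_w(j)|\le\frac C{\sqrt w}\,e^{-c(j-2wp)^2/w},\qquad\sum_{j=1}^{2w}|\Delta_w(j)-\Delta_w(j-1)|\le\frac C{\sqrt w},\qquad\sum_{j=0}^{2w}\Delta_w(j)=0. \tag{9}$$
Apart from the two terms containing $c_w$ and $c_{2w}$, $\Delta_w(j)$ equals $\mathbb E(H_j/w-p)_+$ for $j\le2wp$ and $\mathbb E(p-H_j/w)_+$ for $j\ge2wp$. The first claim thus follows from $\mathbb P(|H_j-j/2|\ge t)\le2e^{-2t^2/w}$ (Hoeffding, 1963).

Since $H_j$ is stochastically increasing in $j$, this main part is unimodal. Each of the other two terms is $O(w^{-1/2})$ times a difference of two monotone functions with values in $[0,1]$. This gives the second claim. The third holds because $H_j$ is uniform on $\{0,\dots,w\}$ when $j$ is uniform on $\{0,\dots,2w\}$.

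Write $Z=Z_W(y)$, let $Z^{(i)}$ be the same count without $Y_i$, and let $f_i$ be the density of $Y_i$. For any function $V$,
$$-\frac d{dy}\mathbb EV(Z)=\sum_if_i(y)\,\mathbb E\{V(Z^{(i)}+1)-V(Z^{(i)})\}. \tag{10}$$
For $V=1_{[j,\infty)}$ the right side is at least $j\,\mathbb P(Z=j)/\Gamma$. For $V=1_{[j+1,\infty)}$ it is at least $(2w-j)\,\mathbb P(Z=j)/\Gamma$. Integrating in $y$ gives
$$\int_0^1\mathbb P(Z=j)\,dy\le\Gamma/w,\qquad0\le j\le2w. \tag{11}$$
Hence $\mathbb ED_W^2\le(\Gamma/w)\sum_j\Delta_w(j)^2\le Cw^{-3/2}$.

Now take $V(j)=\sum_{l<j}\Delta_w(l)$ and $f=\sum_if_i$. By (9),
$$V(0)=0,\qquad|V(2w)|\le Cw^{-1/2},\qquad\sum_{j=0}^{2w}|V(j)|\le C\sqrt w.$$
Since $Z-Z^{(i)}\in\{0,1\}$, relations (9), (10) and (11) give
$$\mathbb ED_W=-\int_0^1\frac1{f(y)}\,\frac d{dy}\mathbb EV(Z)\,dy+O(w^{-3/2}).$$
Both $1/f$ and its derivative are $O(1/w)$, by (H3) and (H4). An integration by parts and (11) bound the integral by $Cw^{-3/2}$. ∎

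*Upper bounds in (i) and (ii).* Fix $\kappa_0\ge40C_1$ such that $(\kappa_0/40-C_1)^4\ge2(C_1+3)$, and set $\Lambda=C_1+1$. Let $w=\lfloor\eta n/L\rfloor$, where $\eta$ is a small absolute constant. If $w<64$, then $L/n\ge\eta/64$ and the bounds are trivial. Otherwise $J\ge L/(8\eta)$, so at most a fraction $8\eta$ of the groups contain a break. Take
$$k=\Big\lfloor\min\Big(\frac{\log J}{4C_1},\,w^{1/3}\Big)\Big\rfloor\ \text{ in (i)},\qquad k=\Big\lfloor\min\Big(\frac{\log J}{4C_1},\,\frac w{16}\Big)\Big\rfloor\ \text{ in (ii)}.$$
For small $\eta$ we have $k\ge2$, $w\ge16k$, $8\eta\le1/2$ and $8\eta C_1e^{8(\kappa_0+1)}\le1$.

Let $\theta^*$ be a point of $\tau\mathbb Z$ in $[\theta_0+\kappa_0\tau,\,\theta_0+(\kappa_0+1)\tau]$. By Lemma 4(i), the averaged statistic has mean at most $C_1$ at every grid point $\theta\le\theta_0$. If $\theta^*\le1$, Lemma 4(i) and (ii) show that its mean at $\theta^*$ is at least $(C_1+3)-1=C_1+2$.

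The groups are independent, and at least $J/2$ of them are used. Apply Chebyshev's inequality and sum the bound of Lemma 4(iii) over the grid points $\theta\le\min(\theta^*,1)$. The probability that the statistic deviates from its mean by more than $1/2$ at one of these points is at most
$$Cke^{C_1k}/J\le CJ^{-1/2}.$$
The constant does not depend on $\eta$, so this is at most $1/4$ for small $\eta$.

Outside this event $\theta_0\le\hat\theta\le\theta^*$, and this also holds when $\theta^*>1$. The error is then at most $(\kappa_0+1)\tau/p$. Finally, $\tau=(k^3w)^{-1/2}$ is at most $C\{w\log^3(eL)\}^{-1/2}$, plus $C/w$ in (i) or $C/w^2$ in (ii).

*Upper bound in (iii).* By Lemma 5, $\operatorname{Var}\bar D_w\le Cw^{-1/2}/n$. Summing standard deviations over the dyadic $w$ gives $\operatorname{Var}\check\theta\le C/n$.

For a law $P$, let
$$\beta_w(P)=\int_0^1\mathbb E\,b_w(\mathrm{Bin}(w,S(y)))\,dy.$$
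If a window of $2w$ days lies in one regime with law $P$, then $\mathbb ED_W=\beta_{2w}(P)-\beta_w(P)$. For any other window, Lemma 5 shows that $\mathbb ED_W$ and each $\beta_{2w}(P_i)-\beta_w(P_i)$ are $O(w^{-3/2})$. Such windows form a fraction at most $2wL/n'$ of the total. The sum (5) therefore telescopes:
$$\mathbb E\check\theta=\frac1{n'}\sum_{i\le n'}\beta_{\bar w}(P_i)+O\Big(\frac Ln\sum_{w=1,2,4,\dots}w^{-1/2}\Big).$$
Hoeffding's inequality gives
$$|\mathbb E\,b_w(\mathrm{Bin}(w,S))-\min(S,p)|\le Cw^{-1/2}e^{-cw(S-p)^2}.$$
Integrating in $y$ and using (H3) and (1), we get $|\beta_{\bar w}(P_i)-\theta_0|\le C/\bar w\le CL/n$. The bias is thus $O(L/n)$, and Chebyshev's inequality concludes.

*Lower bounds.* Take at most $L$ fixed blocks of length at most $m=\lceil n/L\rceil$. Draw their laws independently, either all from $\pi_+$ or all from $\pi_-$, with
$$k=\min\{m+1,\lceil\log_2(8L)\rceil\},\qquad A=a_0\min(1,\sqrt{k/m}),\qquad B=p/4.$$
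By Lemma 2, the two laws of the sample are within $1/8$, and the two values of the ES differ by at least $cm^{-1/2}k^{-3/2}$. This gives the lower bound in (ii), which also holds in (i).

The term $n^{-1/2}$ in (iii) follows by comparing the densities $1$ and $1+an^{-1/2}(2y-1)$ for a small constant $a$.

It remains to obtain $L/n$ in (i) and (iii). Let $P^0$ be uniform, and let $P^1$ have survival function $1-y+ag_1(y)-a'g_2(y)$. Here $g_1$ and $g_2$ are smooth nonnegative bumps supported in $(0,1)$, with $g_1(1-p)>0$ and with the support of $g_2$ to the right of that of $g_1$. For small $a>0$, choose $a'=O(a)$ so that $\mu(P^1)=\mu(P^0)$. The whole segment between the two laws then satisfies (H3) and (H4).

The minimizers in (1) for $P^0$ and $P^1$ are unique and distinct, so the midpoint of the segment has a strictly larger ES. The proof of Theorem 3.1(ii), applied to this segment, gives the bound $cL/n$. ∎
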